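# Strong solutions of viscous Hamilton-Jacobi under a bounded change of measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(S,d,m)$ be a compact $RCD(K,\infty)$ space. Bessi has shown that, for suitable Lipschitz data, the stochastic value function solves the viscous Hamilton-Jacobi equation strongly, i.e. with every term in $L^2$. We multiply $m$ by a Borel density $\sigma$ with $1\le\sigma\le\kappa$, and prove that his conclusions survive if $\kappa<4$. This is optimal whenever the space has dimension at least two almost everywhere: for a Baire generic $\sigma$ with values $1$ and $4$, all strong solutions are constant in the space variable.

## Introduction

On the flat torus, the substitution $u=-\log w$ turns a positive solution of
$$\partial_tw+\tfrac12\Delta w+Fw=0\quad(t\le0),\qquad w(0)=w_0\tag{1}$$
into a solution of
$$\partial_tu+\tfrac12\Delta u-\tfrac12|\nabla u|^2-F=0,\tag{2}$$
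and $u$ is the value function of a stochastic control problem ([17]).

Bessi [9] carries this over to a compact metric space $(S,d)$ with a probability measure $m$ of full support. Let us call the data *admissible* if $F\in C^1((-\infty,0],C(S))$, $w_0\in\mathcal D(\Delta)$ and $1/c\le w_0\le c$ for some $c>0$. He assumes that the space is $RCD(K,\infty)$, and that the data are admissible and Lipschitz in space, locally uniformly in time. His conclusions are the following.

(a) Problem (1) has a unique solution $w\in C^1((-\infty,0],L^2)\cap C((-\infty,0],\mathcal D(\Delta))$.

(b) The Feynman-Kac formula represents $w$.

(c) The function $u=-\log w$ belongs to $C^1((-\infty,0],L^2)\cap L^\infty_{loc}((-\infty,0],\mathcal D(\Delta))$ and solves (2).

(d) $u$ is the value function, in the sense of formula (1.7) below.

Curvature plays no role in (a) and (b). In (c) it provides a Lipschitz bound on $w$, which is used to get $|\nabla w|\in L^4$. Since a Lipschitz bound is much more than is needed, one may hope for (c) under much weaker hypotheses.

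We test this by keeping the distance and replacing $m$ with the probability $m_\sigma$ proportional to $\sigma m$, where $1\le\sigma\le\kappa$. The Sobolev space and the carré du champ do not change, while the Laplacian becomes $\Delta_\sigma=\sigma^{-1}\operatorname{div}(\sigma\nabla\,\cdot\,)$. We denote by $\Sigma_\kappa$ the set of Borel maps $\sigma\colon S\to\{1,\kappa\}$, modulo null sets. It is complete for the distance $m(\{\sigma\ne\sigma'\})$, and "generic" will mean "in a dense $G_\delta$ set". The notion of dimension is recalled in section 1.

**Theorem 1.** *Let $(S,d,m)$ be a compact $RCD(K,\infty)$ space, with $m$ a probability of full support.*

*1) Let $\sigma$ be Borel with $1\le\sigma\le\kappa<4$. Then (a), (b), (c) and (d) hold on $(S,d,m_\sigma)$ for all admissible data, Lipschitz or not.*

*2) Let the space have dimension at least two a.e., and let $\sigma\in\Sigma_4$ be generic. Then on $(S,d,m_\sigma)$, for all admissible data and all $t\le0$, either $w(t)$ is constant or $-\log w(t)\notin\mathcal D(\Delta_\sigma)$. More generally, if any function $u$ satisfies (2) at a time $t$, with $u(t)\in\mathcal D(\Delta_\sigma)$ and $\partial_tu(t),F(t)\in L^2$, then $u(t)$ is constant.*

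Thus the threshold is the same on the flat two-torus, on any closed connected manifold of dimension at least two, and on the Hilbert cube. The set where $\sigma=4$ can have arbitrarily small measure. On the torus, the resulting space is geodesic, Ahlfors regular and infinitesimally Hilbertian, and it supports a Poincaré inequality; hence these properties together do not imply (c). The example concerns (c) only, and we do not assert that (d) fails.

Point 2) is the case $\kappa=4$, $p=4$ of our main construction.

**Theorem 2.** *Let $(S,d,m)$ be as in theorem 1, of dimension at least two a.e. Let $\kappa>1$ and*
$$p=\frac{2\sqrt\kappa}{\sqrt\kappa-1}.$$
*The generic $\sigma\in\Sigma_\kappa$ has the following property. Let $U\subset S$ be open, let $f\in W^{1,2}(S)$, and suppose that for some $C$*
$$\Big|\int_S\sigma\langle\nabla f,\nabla\psi\rangle\,dm\Big|\le C\|\psi\|_\infty\quad\text{for all Lipschitz }\psi\text{ supported in }U.\tag{3}$$
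*If $|\nabla f|\in L^p(U)$, then $\nabla f=0$ a.e. in $U$.*

Condition (3) holds whenever $\Delta_\sigma f$ is a finite measure on $U$.

The exponent $p$ comes from the planar theory. By Astala [5] and Leonetti-Nesi [20], solutions of $\operatorname{div}(\sigma\nabla f)=0$ in the plane have gradient in $L^r_{loc}$ for all $r<p$. Hence $p$ cannot be lowered in theorem 2. The closest earlier result is due to Astala, Faraco and Székelyhidi [6], who build on Faraco's staircase laminates [16]. They construct a two-valued $\sigma$ on a planar domain, together with one solution whose gradient is in $L^p$ on no ball; see [21] for anisotropic phases. Theorem 2 treats all solutions and all measure right hand sides at once, and it needs neither charts nor finite dimension.

The fact that nonlinear functions can fail on the whole domain of a Laplacian was found on the Sierpinski gasket by Ben-Bassat, Strichartz and Teplyaev [8]; see also [13]. There the energy measures are singular, so the term $|\nabla u|^2$ of (2) is not a function to begin with.

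By theorem 2, point 1) cannot be proved through Lipschitz estimates, however close $\kappa$ is to $1$. We use the following inequality instead. For $\sigma\equiv1$, it is due to Ambrosio, Mondino and Savaré [4].

**Theorem 3.** *Let $(S,d,m)$ be as in theorem 1, let $1\le\sigma\le\kappa<4$ and set $K^-=\max(0,-K)$. There is a constant $C(\kappa)$, depending only on $\kappa$, such that*
$$\|\nabla f\|_4^2\le C(\kappa)\,\|f\|_\infty\big(\|\Delta_\sigma f\|_2+K^-\|f\|_2\big)\qquad\forall f\in\mathcal D(\Delta_\sigma)\cap L^\infty.$$

One ingredient of its proof is a version of the sharp Beurling-Ahlfors bound of Agazzi et al. [1]. Another is a substitute for the Sobolev embedding, which is not available in infinite dimension.

Section 1 collects the results we quote. In section 2 we solve a cell problem in the plane. In section 3 we transplant it to $S$, proving theorem 2 and point 2) of theorem 1. Theorem 3 is proved in section 4, and point 1) of theorem 1 in section 5.

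## §1. Preliminaries and notation

From now on, $(S,d,m)$ is as in theorem 1 and $\|\cdot\|_r$ is the norm of $L^r(m)$. We write $\mathcal E(f,g)=\int\Gamma(f,g)\,dm$ for the Dirichlet form associated with Cheeger's energy. Its domain is $\mathcal D(\mathcal E)=W^{1,2}(S)$, its generator is $\Delta$, and we set $P_t=e^{t\Delta}$ and $\Gamma(f)=\Gamma(f,f)$.

Vector fields are elements of the tangent module $L^2(TS)$ of [18], which we identify with the cotangent module; thus $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$. We use freely the chain and Leibniz rules, and the fact that $\nabla f=0$ a.e. on each level set of $f$. We also need the following facts.

• ([3]) Lipschitz functions are dense in $\mathcal D(\mathcal E)$, and $\nabla f=0$ implies that $f$ is constant. Moreover, $Lip(P_tf)\le C(K)(1+t^{-1/2})\|f\|_\infty$. Hence, for $\lambda>0$, the resolvent $(\lambda-\Delta)^{-1}$ sends bounded functions to Lipschitz ones.

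• ([10], theorem I.7.1.1) If $f\in\mathcal D(\mathcal E)$, then
$$f_\sharp(\Gamma(f)m)\ \text{ is absolutely continuous on }\mathbf R.\tag{1.1}$$

• ([23]; [18], section 3.3) Let $\mathcal A$ be the vector space of the Lipschitz functions $a\in\mathcal D(\Delta)$ with $\Delta a\in\mathcal D(\mathcal E)$. It is dense in the separable space $\mathcal D(\mathcal E)$. Each $a\in\mathcal A$ has a symmetric Hessian $H_a$ with $|H_a|\in L^2$. For $a,b,c\in\mathcal A$ we have $\Gamma(a,b)\in\mathcal D(\mathcal E)$ and
$$\Gamma(\Gamma(a,b),c)=H_a(\nabla b,\nabla c)+H_b(\nabla a,\nabla c).\tag{1.2}$$
If $v\in\mathcal D(\Delta)$, then $|\nabla v|\in\mathcal D(\mathcal E)$ and
$$\int_S\Gamma(|\nabla v|)\,dm\le\int_S\big[(\Delta v)^2-K\Gamma(v)\big]dm.\tag{1.3}$$

• ([18], sections 3.5 and 3.6; see also [12], formulas (2.3) and (2.4)) The Hodge Laplacian $\Delta_H$ is non-negative and self-adjoint on $L^2(TS)$. For $f\in\mathcal D(\mathcal E)$ and $X\in L^2(TS)$,
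$$e^{-t\Delta_H}\nabla f=\nabla P_tf,\qquad|e^{-t\Delta_H}X|^2\le e^{-2Kt}P_t|X|^2.\tag{1.4}$$
Every $\omega\in\mathcal D(\Delta_H)$ belongs to the covariant Sobolev space $H^{1,2}_C$, and so $|\omega|\in\mathcal D(\mathcal E)$ by [15].

**Dimension.** The space has *dimension at least two a.e.* if there is a sequence $f_i\in\mathcal D(\mathcal E)$ such that the matrix $(\Gamma(f_i,f_j)(x))_{i,j}$ has rank at least two for a.e. $x$. This hypothesis cannot be dropped from theorem 2: on the circle, (3) with $U=S$ implies that $\sigma f'$ is bounded.

**The new measure.** Let $1\le\sigma\le\kappa$. The norms of $L^2(m)$ and $L^2(m_\sigma)$ are equivalent, so the two measures have the same relaxed gradients ([2], section 4). Thus the Dirichlet form of $(S,d,m_\sigma)$ is $\int\Gamma(f,g)\,dm_\sigma$, with domain $\mathcal D(\mathcal E)$. A function $f\in\mathcal D(\mathcal E)$ is in $\mathcal D(\Delta_\sigma)$ when there is $\Delta_\sigma f\in L^2$ with
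$$\int_S\sigma\Gamma(f,\phi)\,dm=-\int_S\sigma\phi\,\Delta_\sigma f\,dm\qquad\forall\phi\in\mathcal D(\mathcal E).\tag{1.5}$$
This form is regular and strongly local. Lemmas 2.1 and 2.2 of [9] therefore give (a) and (b) for every $\sigma$ and every $w_0\in\mathcal D(\Delta_\sigma)$. For admissible data, (b) shows that $w$ and $1/w$ are bounded on bounded time intervals.

**The value function.** We use the definitions of [9]. Fix $t<0$. The test functions are the bounded elements of $C^1([t,0],L^2)\cap L^\infty([t,0],\mathcal D(\Delta_\sigma))$. A *competitor* is a Borel curve of probabilities $\mu_\tau=\rho_\tau m_\sigma$ with uniformly bounded densities, together with a Borel map $V\colon(t,0)\to\mathcal D(\mathcal E)$. We require that $\int_t^0\int_S[V^2+\Gamma(V)]\,d\mu_\tau d\tau<\infty$ and that, for all test functions $\phi$,
$$\int_t^0\!\!\int_S\big[\partial_\tau\phi+\tfrac12\Delta_\sigma\phi+\Gamma(V,\phi)\big]d\mu_\tau d\tau=\int_S\phi(0)\,d\mu_0-\int_S\phi(t)\,d\mu_t.\tag{1.6}$$
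Statement (d) says that, for every bounded probability density $\rho_t$,
$$\int_Su(t)\rho_t\,dm_\sigma=\min\Big\{\int_t^0\!\!\int_S\big[\tfrac12\Gamma(V)-F\big]d\mu_\tau d\tau+\int_Su(0)\,d\mu_0\Big\},\tag{1.7}$$
the minimum being over the competitors which start at $\rho_tm_\sigma$.

## §2. A cell problem in the plane

In this section and the next, $\kappa>1$ is fixed, $k=\sqrt\kappa$, and $q=\frac{2k}{k+1}\in(1,2)$ is the exponent conjugate to $p$. We denote the planar gradient by $D$, and set $(v_1,v_2)^\perp=(v_2,-v_1)$ and $e_1=(1,0)$. For $s_0\in\{1,\kappa\}$ and $\xi,\eta\in\mathbf R^2$ we define the continuous function
$$W_{s_0}(\xi,\eta)=\min_{s\in\{1,\kappa\}}\big(|\eta-s\xi|^q+\mathbf 1_{\{s\ne s_0\}}\big).\tag{2.1}$$
It penalizes both an error in the law $\eta=s\xi$ and a change of phase. The next lemma says that a gradient of mean zero can carry a flux of mean $e_1$ at almost no cost.

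**Lemma 2.1.** *For $s_0\in\{1,\kappa\}$ and $\tau>0$ there are smooth, $\mathbf Z^2$-periodic functions $\alpha,\beta$ such that*
$$\int_{[0,1]^2}W_{s_0}\big(D\alpha,\ e_1+(D\beta)^\perp\big)\,dz<\tau.$$

**Proof.** For a continuous $W\ge0$ and $x,y\in\mathbf R$ we set
$$\widehat W(x,y)=\inf_{\alpha,\beta\in C_c^\infty((0,1)^2)}\int_{[0,1]^2}W\big(xe_1+D\alpha,\ ye_1+(D\beta)^\perp\big)\,dz.$$
Let us identify $(\xi,\eta)$ with the matrix of rows $\xi$ and $(-\eta_2,\eta_1)$. Then $\widehat W(x,y)$ is the quasiconvex envelope of $W$ at $\operatorname{diag}(x,y)$. This envelope is rank-one convex ([14], theorems 6.9 and 5.3), so $\widehat W$ is convex in each variable separately. It suffices to prove that $\widehat W_{s_0}(0,1)=0$.

**Step 1.** Let $G(\xi,\eta)=\min_{s\in\{1,\kappa\}}|\eta-s\xi|^q$ and $g=\widehat G$. We have
$$0\le g(x,y)\le\min(|y-x|,|y-\kappa x|)^q,\qquad g(rx,ry)=|r|^qg(x,y)\quad\forall r\in\mathbf R.$$
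We show that $\gamma:=g(-1,k)$ vanishes. The computation is an infinitesimal step of a staircase like those of [16] and [6], stopped short of the two lines by an amount of order $\delta$.

Let $\delta\in(0,1)$, $h>0$ and $\theta=h/(1+\frac1k-\delta)$. We apply convexity in $x$ at the points $-1-h<-1<\frac1k-\delta$, and convexity in $y$ at the points $-1+k\delta<k<k+kh$. This gives
$$g(-1-h,k)\ge(1+\theta)\gamma-\theta(\kappa\delta)^q,$$
$$(1+h)^q\gamma=g(-1-h,k+kh)\ge(1+\theta)\,g(-1-h,k)-\theta(k\delta+h)^q.$$
We insert the first inequality in the second, subtract $\gamma$, divide by $h$ and let $h\to0$:
$$q\gamma\Big(1+\frac1k-\delta\Big)\ge2\gamma-(\kappa^q+k^q)\delta^q.$$
Since $q(1+\frac1k)=2$, this reads $q\gamma\le(\kappa^q+k^q)\delta^{q-1}$. Letting $\delta\to0$, we get $\gamma=0$.

**Step 2.** Now $g$ vanishes on the lines $y=x$ and $y=-kx$. Their slopes have opposite signs, so every point of the plane lies on a horizontal or vertical segment with endpoints on them. Hence $g\equiv0$.

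Since $W_{s_0}\le G+1$, we deduce that $0\le\widehat W_{s_0}\le1$. A bounded, separately convex function on $\mathbf R^2$ is constant. The constant is zero, because $\widehat W_{s_0}(0,0)\le W_{s_0}(0,0)=0$. ∎

## §3. The generic density

We shall use two functions $a,b\in\mathcal A$ as if they were planar coordinates. The rotated gradient of a Lipschitz function $h$ is then replaced by
$$B_{a,b}(h)=\Gamma(h,b)\nabla a-\Gamma(h,a)\nabla b.$$
This field need not be divergence free, but its divergence is controlled without any derivative of $h$.

**Lemma 3.1.** *For $a,b\in\mathcal A$ there is $R_{a,b}\in L^2$ such that, for all Lipschitz $h$ and all $f\in\mathcal D(\mathcal E)$,*
$$\Big|\int_S\langle B_{a,b}(h),\nabla f\rangle\,dm\Big|\le\int_S|h|\,R_{a,b}\,|\nabla f|\,dm.$$

**Proof.** By density, we can suppose that $f\in\mathcal A$. Testing $\Delta b$ with $h\Gamma(a,f)$ and using (1.2), we get
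$$\int_S\Gamma(h,b)\Gamma(a,f)\,dm=-\int_Sh\big[\Delta b\,\Gamma(a,f)+H_a(\nabla f,\nabla b)+H_f(\nabla a,\nabla b)\big]dm.$$
When we subtract the same formula with $a$ and $b$ exchanged, $H_f$ cancels. Thus we can take
$$R_{a,b}=(|\Delta b|+|H_b|)|\nabla a|+(|\Delta a|+|H_a|)|\nabla b|.\qquad∎$$

For $a,b\in\mathcal A$ and $U$ open, we set
$$I(a,b)=\{\Gamma(a)\Gamma(b)>\Gamma(a,b)^2\},\qquad E=\mathbf 1_{U\cap I(a,b)}\frac{\nabla a}{|\nabla a|}.$$
For $\epsilon>0$, let $\mathcal O(U,a,b,\epsilon)$ be the set of the $\sigma\in\Sigma_\kappa$ with the following property. There are $\epsilon'<\epsilon$ and a Lipschitz $\psi$, supported in $U$, such that $\|\psi\|_\infty\le\epsilon$ and
$$\Big|\int_S\langle E-\sigma\nabla\psi,\nabla f\rangle\,dm\Big|\le\epsilon'\|\nabla f\|_{L^p(U)}\tag{3.1}$$
for all $f\in\mathcal D(\mathcal E)$ with $|\nabla f|\in L^p(U)$. The function $\psi$ does not depend on $f$, which is what will allow us to treat all solutions at once.

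**Lemma 3.2.** *The set $\mathcal O(U,a,b,\epsilon)$ is open and dense in $\Sigma_\kappa$.*

**Proof.** Openness follows from Hölder's inequality, because
$$\|(\sigma-\sigma')\nabla\psi\|_q\le\kappa\,Lip(\psi)\,m(\{\sigma\ne\sigma'\})^{1/q}.$$
For density, we fix $\sigma\in\Sigma_\kappa$ and $\tau\in(0,1)$ with $5\tau^{1/q}<\epsilon$. We shall find an element of $\mathcal O(U,a,b,\epsilon)$ within distance $\tau$ of $\sigma$.

**Step 1.** We choose almost orthonormal coordinates. Let us apply lemma 2.1 to both values of $s_0$. Let $M\ge1$ bound the four resulting functions and their gradients, and let $\delta=\tau/(3M)$.

On $I(a,b)$, the Gram matrix of $(\nabla a,\nabla b)$ is positive definite. The Gram-Schmidt transformation of a positive definite matrix brings all nearby matrices $\delta$-close to the identity in operator norm, and countably many such neighbourhoods cover all positive definite matrices. By inner regularity, we can thus find disjoint compact sets $C_1,\dots,C_J\subset U\cap I(a,b)$ with these properties.

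- They cover $U\cap I(a,b)$ up to a set of measure less than $\tau$.
- On $C_j$, the function $\sigma$ has a constant value $s_j$.
- There are a positive multiple $a_j$ of $a$ and a linear combination $b_j$ of $a$ and $b$, with constant coefficients, such that the Gram matrix $G_j$ of $(\nabla a_j,\nabla b_j)$ satisfies $\|G_j-Id\|\le\delta$ a.e. on $C_j$.

We set $\Phi_j=(a_j,b_j)$ and call $\alpha_j,\beta_j$ the functions of lemma 2.1 for $s_0=s_j$.

If $\ell\in\mathbf Z^2\setminus\{0\}$, then $\Gamma(\ell\cdot\Phi_j)>0$ a.e. on $C_j$. By (1.1) and the Riemann-Lebesgue lemma, $\int_{C_j}e^{2\pi in\,\ell\cdot\Phi_j}dm\to0$ as $n\to\infty$. Approximating with trigonometric polynomials, we get that for every continuous periodic $\Psi$
$$\int_{C_j}\Psi(n\Phi_j)\,dm\to m(C_j)\int_{[0,1]^2}\Psi\,dz.\tag{3.2}$$

**Step 2.** We define the new density. On $C_j$ we set
$$\xi_n=D\alpha_j(n\Phi_j),\qquad\eta_n=e_1+(D\beta_j(n\Phi_j))^\perp,\qquad r_n=W_{s_j}(\xi_n,\eta_n),$$
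and we let $\sigma_n$ be the smallest $s$ which attains the minimum in (2.1). Outside $\bigcup C_j$ we set $r_n=0$ and $\sigma_n=\sigma$. The first inequality below comes from (2.1); the second one holds for $n$ large by (3.2) and lemma 2.1.
$$m(\{\sigma_n\ne\sigma\})\le\int_Sr_n\,dm<\tau.\tag{3.3}$$

**Step 3.** We define the test function. Let $\theta_j\colon S\to[0,1]$ be Lipschitz, equal to $1$ on $C_j$, with disjoint supports contained in $U$. We set
$$\psi_n=\frac1n\sum_j\theta_j\,\alpha_j(n\Phi_j),\qquad B_n=\frac1n\sum_jB_{a_j,b_j}\big(\theta_j\,\beta_j(n\Phi_j)\big).$$
On $N=\bigcup_j(\operatorname{supp}\theta_j\setminus C_j)$, the chain rule gives $|B_n|+\kappa|\nabla\psi_n|\le c+O(1/n)$. The constant $c$ depends on $\kappa$, $M$ and the Lipschitz constants of $a_j,b_j$, but not on the $\theta_j$. Since the $C_j$ are compact, we can choose the $\theta_j$, independently of $n$, so that $c\,m(N)^{1/q}\le\tau$.

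Clearly $\|\psi_n\|_\infty\le M/n$. Since $p>2$, lemma 3.1 gives
$$\Big|\int_S\langle B_n,\nabla f\rangle\,dm\Big|\le\frac Mn\sum_j\|R_{a_j,b_j}\|_2\;\|\nabla f\|_{L^p(U)}.\tag{3.4}$$

**Step 4.** We estimate the error. On $C_j$, let us write $\iota(v)=v_1\nabla a_j+v_2\nabla b_j$, so that $|\iota(v)|\le2|v|$. Since $\nabla\theta_j=0$ a.e. on $C_j$, on this set we have
$$\nabla\psi_n=\iota(\xi_n),\qquad B_n=\iota\big((G_jD\beta_j(n\Phi_j))^\perp\big),\qquad|E-\iota(e_1)|=\big|1-|\nabla a_j|\big|\le\delta.$$
Consequently, a.e. on $C_j$,
$$|E+B_n-\sigma_n\nabla\psi_n|\le2|\eta_n-\sigma_n\xi_n|+3M\delta\le2r_n^{1/q}+\tau.$$
Outside $\bigcup C_j$, the $L^q$ norm of $E$ is at most $\tau^{1/q}$, while $B_n$ and $\nabla\psi_n$ vanish off $N$. Together with (3.3), this yields
$$\limsup_{n\to\infty}\|E+B_n-\sigma_n\nabla\psi_n\|_q\le3\tau^{1/q}+2\tau\le5\tau^{1/q}<\epsilon.$$
All these fields vanish outside $U$. By Hölder and (3.4), the pair $(\sigma_n,\psi_n)$ satisfies (3.1) for $n$ large, and (3.3) ends the proof. ∎

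**Proof of theorem 2.** Let $\mathcal A_0\subset\mathcal A$ be countable and dense in $\mathcal D(\mathcal E)$. Let $\mathcal U$ be a countable base of $S$, closed under finite unions. By lemma 3.2 and Baire's theorem, the intersection of the sets $\mathcal O(U',a,b,1/n)$, over $U'\in\mathcal U$, $a,b\in\mathcal A_0$ and $n\ge1$, is a dense $G_\delta$. Let $\sigma$ belong to it, and let $U$ and $f$ be as in the statement.

If $U'\in\mathcal U$ and $U'\subset U$, then (3) and (3.1) imply that
$$\Big|\int_{U'\cap I(a,b)}\frac{\Gamma(a,f)}{|\nabla a|}\,dm\Big|\le\frac1n\big(C+\|\nabla f\|_{L^p(U)}\big)\qquad\forall n\ge1.$$
Thus the integral vanishes. Taking increasing unions, it vanishes for every open $U'\subset U$. Therefore
$$\Gamma(a,f)=0\quad\text{a.e. in }U\cap I(a,b),\qquad\forall a,b\in\mathcal A_0.\tag{3.5}$$

The sets $I(b,c)$ with $b,c\in\mathcal A_0$ cover almost all of $S$. Indeed, by density, the Gram determinant of any two functions of $\mathcal D(\mathcal E)$ vanishes a.e. outside their union, and the dimension is at least two a.e.

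Now fix $a\in\mathcal A_0$. Almost every point of $I(b,c)$ where $\nabla a\neq0$ belongs to $I(a,b)\cup I(a,c)$, since a nonzero vector cannot be parallel to two independent ones. Thus (3.5) gives $\Gamma(a,f)=0$ a.e. in $U$. Letting $a\to f$ in $\mathcal D(\mathcal E)$, we get $\Gamma(f)=0$ a.e. in $U$. ∎

**Beginning of the proof of theorem 1.** For the moment, let $\sigma$ be any Borel density with $1\le\sigma\le\kappa$. Let $w\in\mathcal D(\Delta_\sigma)$ be bounded between two positive constants and let $u=-\log w$. For $\psi$ Lipschitz, we take $\phi=\psi/w$ in (1.5) and get
$$\int_S\sigma\Gamma(u,\psi)\,dm=-\int_S\sigma\psi\Big[\Gamma(u)-\frac{\Delta_\sigma w}{w}\Big]dm.$$
Hence
$$u\in\mathcal D(\Delta_\sigma)\iff|\nabla w|\in L^4,\quad\text{and in this case}\quad\Delta_\sigma u=\Gamma(u)-\frac{\Delta_\sigma w}{w}.\tag{3.6}$$

Now let $\kappa=4$, so that $p=4$, and let $\sigma$ be as in theorem 2. Every $f\in\mathcal D(\Delta_\sigma)$ satisfies (3) with $U=S$, and so it is constant if $|\nabla f|\in L^4$. By (3.6), this proves the first assertion of point 2). It also proves the second one, since there equation (2) forces $\Gamma(u(t))\in L^2$. ∎

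The statement is not empty. Take $F=0$ and $w_0=e^{\Delta_\sigma}g$, with $1\le g\le2$ nonconstant. These data are admissible, and $w(t)$ is nonconstant for every $t$ because the heat semigroup is injective.

## §4. The gradient estimate below the threshold

We fix $\lambda>K^-$. For $X\in L^2(TS)$, let $v_X\in\mathcal D(\mathcal E)$ be the solution of
$$\mathcal E(v_X,\phi)+\lambda\int_Sv_X\phi\,dm=\int_S\langle X,\nabla\phi\rangle\,dm\qquad\forall\phi\in\mathcal D(\mathcal E),\tag{4.1}$$
and let $TX=X-2\nabla v_X$. The operator $T$ is symmetric. Taking $\phi=v_X$, we see that $\|TX\|_2\le\|X\|_2$.

**Proposition 4.1.** *If $|X|\in L^4$, then $\|TX\|_4\le3\|X\|_4$.*

In the plane, with $\lambda=0$, this is a case of the theorem of [1], whose authors also announce its extension to higher dimensions. We include a proof because we need it on $RCD(K,\infty)$ spaces, but we claim no novelty for the inequality or for the method. The integrand $L$ below is due to Burkholder and Šverák, and the reduction to it is in [7]. The idea of estimating its integral by a variational truncation is that of [1]. We truncate by an obstacle problem, as Ouyang, Spector and Stockdale [22] do for the Riesz transform.

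**Proof.** Let $A=\Delta_H+\lambda$.

**Step 1.** We show that, if $\omega\in\mathcal D(A)$, then $TA\omega=A\omega$ a.e. on $Z=\{|\omega|=0\}$.

Let $v=v_{A\omega}$. By (1.4), $A^{-1}\nabla\phi=\nabla(\lambda-\Delta)^{-1}\phi$. Testing (4.1) with $(\lambda-\Delta)^{-1}\phi$, we get
$$\int_Sv\phi\,dm=\int_S\langle\omega,\nabla\phi\rangle\,dm\qquad\forall\phi\in\mathcal D(\mathcal E).$$
We choose $\phi=\psi\,(1-|\omega|/\epsilon)_+$ with $\psi$ Lipschitz. The modulus of the right hand side is at most
$$\epsilon\|\nabla\psi\|_1+\|\psi\|_\infty\int_{\{0<|\omega|<\epsilon\}}\big|\nabla|\omega|\big|\,dm,$$
which tends to zero with $\epsilon$. Thus $\int_Zv\psi\,dm=0$ for all $\psi$. It follows that $v$, and hence $\nabla v$, vanishes a.e. on $Z$.

**Step 2.** Given $X\in L^2(TS)$, let $\omega$ minimize the coercive, lower semicontinuous, convex functional
$$\tfrac12\|A^{1/2}\omega\|_2^2+\|\omega\|_1-\int_S\langle X,\omega\rangle\,dm.$$
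Since $\|\cdot\|_1$ is continuous on $L^2(TS)$, the sum rule for subdifferentials gives $\omega\in\mathcal D(A)$ and
$$X=A\omega+Y,\qquad|Y|\le1,\qquad\langle Y,\omega\rangle=|\omega|.$$
In particular, $|Y|=1$ outside $Z=\{|\omega|=0\}$.

Let $Y'$ be equal to $Y$ outside $Z$ and to $-A\omega/|A\omega|$ on $Z$, with $0/0=0$. By (1.4) we have $|e^{-tA}Y'|\le1$, and so
$$\int_S\langle\omega-e^{-tA}\omega,Y'\rangle\,dm=\int_S\big[|\omega|-\langle\omega,e^{-tA}Y'\rangle\big]dm\ge0.$$
Dividing by $t$ and letting $t\to0$, we get the first inequality below.
$$\int_Z|A\omega|\,dm\le\int_{S\setminus Z}\langle X-Y,Y\rangle\,dm\le\int_{S\setminus Z}(|X|-1)\,dm.\tag{4.2}$$

**Step 3.** For $x,y\ge0$, let $L(x,y)=x^2-y^2$ if $x+y\le1$, and $L(x,y)=2x-1$ otherwise. This function is Lipschitz, with $|\partial_xL|+|\partial_yL|\le2$. It satisfies $L\ge2x-1$ everywhere, and $L\ge x^2-y^2$ when $x\le1$.

By step 1, on $Z$ we have $X=Y+A\omega$ and $TX=TY+A\omega$. Therefore
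$$L(|X|,|TX|)\ge|Y|^2-|TY|^2-2|A\omega|\qquad\text{on }Z,$$
$$L(|X|,|TX|)\ge2|X|-1\ge|Y|^2-|TY|^2+2(|X|-1)\qquad\text{on }S\setminus Z.$$
Integrating, and using (4.2) and $\|TY\|_2\le\|Y\|_2$, we get
$$\int_SL(|X|,|TX|)\,dm\ge0.\tag{4.3}$$

**Step 4.** A direct calculation gives
$$\int_0^\infty t^{1/3}L\Big(\frac xt,\frac yt\Big)dt=\frac94(x+y)^{1/3}(3x-y),$$
and the integral of the absolute value is at most a constant times $(x+y)^{4/3}$. We also have Burkholder's inequality ([11])
$$y^{4/3}-(3x)^{4/3}\le\tfrac43\big(\tfrac34\big)^{1/3}(x+y)^{1/3}(y-3x).$$
To check it, let $y=1-x$. The left hand side is concave on $[0,\frac9{10}]$ and convex on $[\frac9{10},1]$, the right hand side is its tangent at $\frac14$, and the inequality holds at $x=1$.

We apply (4.3) to $X/t$ and integrate against $t^{1/3}dt$. The last two formulas give $\|TX\|_{4/3}\le3\|X\|_{4/3}$ for all $X\in L^2(TS)$. Since $T$ is symmetric, the proposition follows by duality. ∎

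We now write the equation for $f$ in Beltrami form, as in [19]. Its right hand side will be a field $Y$ for which we have no direct $L^4$ bound. What we can bound is the product $|Y|\,|\nabla f|$, and this turns out to suffice.

**Proof of theorem 3.** Let $s=\sigma/\sqrt\kappa\in[\frac12,2]$ and $\nu=\frac{s-1}{s+1}$. The hypothesis $\kappa<4$ gives
$$3\|\nu\|_\infty\le\vartheta:=3\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<1.$$
In the first three steps we suppose that $\Delta_\sigma f$ is bounded.

**Step 1.** We set
$$g=s\Delta_\sigma f,\qquad v=(\lambda-\Delta)^{-1}(\lambda f-g),\qquad X=(1+s)\nabla f,\qquad Y=2\nabla v.$$
Since $\nu X=(s-1)\nabla f$, formulas (1.5) and (4.1) give $v_{\nu X}=v-f$. Hence
$$X-Y=T(\nu X).\tag{4.4}$$
Iterating, $X=\sum_{n\ge0}(T\nu)^nY$ in $L^2$. The field $Y$ is bounded, because $\lambda f-g$ is. By proposition 4.1 the series converges in $L^4$, and so
$$Q:=\big(\|X\|_4^4+\|Y\|_4^4\big)^{1/2}<\infty.$$

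**Step 2.** We bound the product $|X||Y|$. Let $\chi=|Y|$. By (1.3), $\chi\in\mathcal D(\mathcal E)\cap L^\infty$ and
$$\int_S\Gamma(\chi)\,dm\le4\|(\lambda-\Delta)v\|_2^2=4\|\lambda f-g\|_2^2.$$
The equality below is (1.5) with $\phi=f\chi^2$; the inequality comes from Hölder and Young.
$$\int_Ss\chi^2\Gamma(f)\,dm=-\int_Sgf\chi^2dm-2\int_Ssf\chi\,\Gamma(f,\chi)\,dm$$
$$\le\|f\|_\infty\|g\|_2\,Q+\frac12\int_Ss\chi^2\Gamma(f)\,dm+4\|f\|_\infty^2\int_S\Gamma(\chi)\,dm.$$
Let $\Lambda=\|f\|_\infty(\|g\|_2+\lambda\|f\|_2)$. Since $(1+s)^2\le\frac92s$, we deduce that
$$\int_S|X|^2|Y|^2dm\le9\Lambda Q+144\Lambda^2.\tag{4.5}$$

**Step 3.** Pointwise, we have
$$|X-Y|^4\ge(|X|-|Y|)^4\ge|X|^4+|Y|^4-4|X||Y|(|X|^2+|Y|^2).$$
On the other hand, (4.4) and proposition 4.1 give $\|X-Y\|_4^4\le\vartheta^4Q^2$. By Cauchy-Schwarz,
$$(1-\vartheta^4)Q^2\le4\sqrt2\,Q\,\big\||X||Y|\big\|_2.$$
Together with (4.5), this implies that
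$$(1-\vartheta^4)^2Q^2\le32(9\Lambda Q+144\Lambda^2).$$
Thus $Q$ is at most $\Lambda$ times a constant depending only on $\kappa$. Since $\|\nabla f\|_4^2\le Q$ and $|g|\le2|\Delta_\sigma f|$, the inequality of the theorem follows on letting $\lambda\to K^-$.

**Step 4.** For a general $f\in\mathcal D(\Delta_\sigma)\cap L^\infty$, let $f_n=n(n-\Delta_\sigma)^{-1}f$. Then $\|f_n\|_\infty\le\|f\|_\infty$, and $\Delta_\sigma f_n=n(f_n-f)$ is bounded. Moreover, $f_n\to f$ in the graph norm of $\Delta_\sigma$, and hence in $\mathcal D(\mathcal E)$. We apply the inequality to $f_n$ and conclude by Fatou's lemma. ∎

## §5. The value function below the threshold

**End of the proof of theorem 1.** Let $1\le\sigma\le\kappa<4$ and let the data be admissible. We saw in section 1 that (a) and (b) hold.

**Step 1.** We prove (c). On bounded time intervals, $w$ and $1/w$ are bounded in $L^\infty$ and $\Delta_\sigma w$ is bounded in $L^2$. By theorem 3, $|\nabla w|$ is bounded in $L^4$ on these intervals. Now (3.6) gives $u(t)\in\mathcal D(\Delta_\sigma)$ for all $t$, with locally bounded norm.

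By the chain rule and dominated convergence, $u\in C^1((-\infty,0],L^2)$. The second equality below is (1), and the third one is (3.6).
$$\partial_tu=-\frac{\partial_tw}{w}=\frac{\Delta_\sigma w}{2w}+F=-\frac12\Delta_\sigma u+\frac12\Gamma(u)+F.$$
This is (2).

**Step 2.** We repeat the verification argument of [9], lemma 3.1. By step 1, $u$ is a test function. Inserting it in (1.6) and using (2), we see that the cost of a competitor in (1.7) is
$$\int_Su(t)\,d\mu_t+\frac12\int_t^0\!\!\int_S\Gamma(V+u)\,d\mu_\tau d\tau.$$
Thus (d) follows if there is a competitor with $V=-u$ starting at $\rho_tm_\sigma$.

**Step 3.** We build it by the classical product of a backward and a forward solution. Let $\zeta\in\mathcal D(\Delta_\sigma)$ be bounded and non-negative. By (a) and (b) with time reversed, the problem
$$\partial_\tau z=\tfrac12\Delta_\sigma z+Fz,\qquad z(t)=\zeta$$
has a strong solution on $[t,0]$. It satisfies $0\le z\le c\|\zeta\|_\infty$, with $c$ depending only on $F$ and $t$.

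Let $\phi$ be a test function. For a.e. $\tau$, the first equality below follows from the equations of $w$ and $z$, and the other two from (1.5) and the Leibniz rule.
$$\frac{d}{d\tau}\int_S\phi wz\,dm_\sigma=\int_S\Big[wz\,\partial_\tau\phi+\frac\phi2(w\Delta_\sigma z-z\Delta_\sigma w)\Big]dm_\sigma$$
$$=\int_S\Big[wz\,\partial_\tau\phi+\frac z2\Gamma(\phi,w)-\frac w2\Gamma(\phi,z)\Big]dm_\sigma=\int_S\Big[\partial_\tau\phi+\frac12\Delta_\sigma\phi-\Gamma(u,\phi)\Big]wz\,dm_\sigma.$$
Thus $\mu_\tau=w(\tau)z(\tau)m_\sigma$ satisfies (1.6) with $V=-u$.

Finally, we take $\zeta_n=e^{\Delta_\sigma/n}(\rho_t/w(t))$. The corresponding solutions $z_n$ are uniformly bounded, and by Gronwall's lemma they converge in $C([t,0],L^2)$ to some $z$. Formula (1.6) passes to the limit. The curve $\mu_\tau=w(\tau)z(\tau)m_\sigma$ starts at $\rho_tm_\sigma$ and has uniformly bounded, non-negative densities. Taking $\phi=1$ in the computation above, we see that each $\mu_\tau$ has mass one. This is the required competitor. ∎

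## Bibliography

[1] A. Agazzi, K. Astala, R. Bañuelos et al., Sharp higher integrability theory, Part I: the $L^p$-norm of the Beurling-Ahlfors transform, arXiv:2609.28311, 2026.

[2] L. Ambrosio, N. Gigli, G. Savaré, Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below, Invent. Math., **195**, 289-391, 2014.

[3] L. Ambrosio, N. Gigli, G. Savaré, Metric measure spaces with Riemannian Ricci curvature bounded from below, Duke Math. J., **163**, 1405-1490, 2014.

[4] L. Ambrosio, A. Mondino, G. Savaré, On the Bakry-Émery condition, the gradient estimates and the local-to-global property of $RCD^*(K,N)$ metric measure spaces, J. Geom. Anal., **26**, 24-56, 2016.

[5] K. Astala, Area distortion of quasiconformal mappings, Acta Math., **173**, 37-60, 1994.

[6] K. Astala, D. Faraco, L. Székelyhidi Jr., Convex integration and the $L^p$ theory of elliptic equations, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), **7**, 1-50, 2008.

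[7] A. Baernstein II, S. J. Montgomery-Smith, Some conjectures about integral means of $\partial f$ and $\bar\partial f$, Complex analysis and differential equations (Uppsala, 1997), 92-109, Uppsala, 1999.

[8] O. Ben-Bassat, R. S. Strichartz, A. Teplyaev, What is not in the domain of the Laplacian on Sierpinski gasket type fractals, J. Funct. Anal., **166**, 197-217, 1999.

[9] U. Bessi, The stochastic value function in metric measure spaces, Discrete Contin. Dyn. Syst., **37**, 2017; arXiv:1612.06280.

[10] N. Bouleau, F. Hirsch, Dirichlet forms and analysis on Wiener space, De Gruyter, Berlin, 1991.

[11] D. L. Burkholder, Sharp inequalities for martingales and stochastic integrals, Astérisque, **157-158**, 75-94, 1988.

[12] A. Carbonaro, L. Tamanini, D. Trevisan, Boundedness of Riesz transforms on $RCD(K,\infty)$ spaces, arXiv:2308.16294, 2023.

[13] T. Coulhon, L. G. Rogers, Sobolev algebra counterexamples, arXiv:1605.04209, 2016.

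[14] B. Dacorogna, Direct methods in the calculus of variations, second edition, Springer, New York, 2008.

[15] C. Debin, N. Gigli, E. Pasqualetto, Quasi-continuous vector fields on RCD spaces, Potential Anal., **54**, 183-211, 2021.

[16] D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, Ann. Inst. H. Poincaré Anal. Non Linéaire, **20**, 889-909, 2003.

[17] W. H. Fleming, The Cauchy problem for a nonlinear first order partial differential equation, J. Differential Equations, **5**, 515-530, 1969.

[18] N. Gigli, Nonsmooth differential geometry: an approach tailored for spaces with Ricci curvature bounded from below, Mem. Amer. Math. Soc., **251**, no. 1196, 2018.

[19] T. Iwaniec, C. Sbordone, Quasiharmonic fields, Ann. Inst. H. Poincaré Anal. Non Linéaire, **18**, 519-572, 2001.

[20] F. Leonetti, V. Nesi, Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton, J. Math. Pures Appl., **76**, 109-124, 1997.

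[21] V. Nesi, M. Palombaro, M. Ponsiglione, Gradient integrability and rigidity results for two-phase conductivities in dimension two, arXiv:1201.5324, 2012.

[22] Y. Ouyang, D. Spector, C. B. Stockdale, A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbf R^n$, arXiv:2608.18068, 2026.

[23] G. Savaré, Self-improvement of the Bakry-Émery condition and Wasserstein contraction of the heat flow in $RCD(K,\infty)$ metric measure spaces, Discrete Contin. Dyn. Syst., **34**, 1641-1661, 2014.
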